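# The Price of Bootstrapping in Actor-Critic Learning: A Sharp Threshold in the Trace Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy methods such as SARSA($\lambda$) and actor-critic with generalized advantage estimation search for an *equilibrium*: a policy that its own critic cannot improve. When the critic is misspecified, an equilibrium still exists, but these methods may oscillate, and how close they can get is a long-standing question. We determine the best accuracy that any sample-efficient algorithm can guarantee. Let $\gamma$ be the discount factor and $\zeta$ the approximation error of a linear critic. For a fixed exploration rate and number of actions, the answer is

$$\Theta\Big(\min\Big\{\frac{(1-\lambda)\,\zeta}{\sqrt{1-\gamma\lambda}},\ \frac{1}{\sqrt{1-\gamma}}\Big\}\Big).$$

Conservative policy updates reach this accuracy with polynomially many samples. Improving on it by a large enough constant factor takes $2^{\Omega(1/(1-\gamma))}$ samples, even with a state abstraction and a simulator. The upper bound rests on a horizon-free inequality for the bias of generalized advantage estimation, whose constant is exactly optimal.

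## 1 Introduction

Many widely used reinforcement learning (RL) algorithms alternate between fitting a critic by temporal-difference (TD) learning and moving the policy toward the actions that the critic prefers. Examples are SARSA($\lambda$) [1] and actor-critic with generalized advantage estimation (GAE) [2]. The trace parameter $\lambda$ interpolates between full bootstrapping at $\lambda=0$ and Monte Carlo evaluation at $\lambda=1$. At $\lambda=1$ the actor follows the gradient of the return, and stationary points can be found efficiently [3, 4]. For $\lambda<1$, a misspecified critic breaks this gradient structure. Understanding such methods is one of Sutton's open questions [5].

Equilibria are known to exist [6, 7], and SARSA is known to remain in a bounded region in several settings [8, 9]. Convergence to a point has been proved when the policy depends very weakly on the critic [10, 11, 12]. Zhang et al. [9] identify the size of the limiting region, and the speed at which it is reached, as an open problem, and give upper bounds for small rewards. For actor-critic, the bias is known to vanish as $\lambda\to1$, with problem-dependent constants [13]. Finite-time analyses such as [14] leave a floor given by the error of the TD solution. That error can exceed the best approximation error by a factor growing with the horizon [15, 16]. Gözel [17] computes how the equilibrium moves with $\lambda$ in a particular partially observed system. These works do not say which accuracy is the best possible, or whether a better algorithm could remove the floor.

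We answer this question, measuring accuracy by the improvement that the critic still predicts. Our contributions are:

**I.** The bias of GAE with a linear TD($\lambda$) critic is at most $(1-\lambda)\sqrt{\gamma/(1-\gamma\lambda^2)}$ times the *best* approximation error (Theorem 1). This constant is optimal and never exceeds one.

**II.** A damped actor-critic iteration reaches the resulting floor in polynomially many iterations, and a Monte Carlo variant does so with polynomially many samples (Theorem 2).

**III.** For every $\lambda<1$ and every level of misspecification, going below a constant multiple of the floor takes exponentially many samples, for every algorithm (Theorem 3).

The closest precursor of I is due to Ollivier [18], who bounds policy gradient bias by a Dirichlet norm of the critic's error and shows that TD minimizes a related norm for reversible policies. Dirichlet norms also appear in the convergence analysis of [19]. We need no reversibility. The iteration in II is that of Kakade and Langford [3], and III uses Rubinstein's query lower bound for Nash equilibria [20].

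## 2 Problem Statement

**Setup.** Let $M=(\mathcal S,\mathcal A,T,R,\mu_0,\gamma)$ be a finite MDP with $|R|\le1$, in which every state is reachable. The state space may be arbitrarily large. For $\lambda\in[0,1]$, put

$$H=\frac1{1-\gamma},\qquad \rho=\gamma\lambda,\qquad L=\frac1{1-\rho}\in[1,H].$$

All policies below give positive probability to every action. A policy $\pi$ has values $V^\pi,Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, return $J(\pi)=(1-\gamma)\mathbb E_{\mu_0}V^\pi$, and occupancy $d_\pi(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P[s_t=s]$. Norms and inner products are those of $L^2$ under $s\sim d_\pi$, $a\sim\pi(\cdot\mid s)$.

Write $Tf(s,a)=\sum_{s'}T(s'\mid s,a)f(s')$ and $Pf(s)=\sum_a\pi(a\mid s)Tf(s,a)$. Since $\gamma\, d_\pi P\le d_\pi$, Jensen's inequality gives

$$\gamma\|Pf\|^2\le\gamma\|Tf\|^2\le\|f\|^2. \tag{1}$$

**Critic.** Let $\mathcal V\subseteq\mathbb R^{\mathcal S}$ be a linear space, and let $\Pi$ be the orthogonal projection onto it. The $\lambda$-return of $v\in\mathcal V$ is

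$$G_t=\sum_{i\ge0}\rho^i\big(r_{t+i}+\gamma(1-\lambda)v(s_{t+i+1})\big).$$

The TD($\lambda$) critic of $\pi$ is the solution of

$$v=\Pi\,\mathbb E[G_0\mid s_0=\cdot\,]. \tag{2}$$

It is unique, because by (1) the right side is a contraction with modulus $\sqrt\gamma(1-\lambda)/(1-\sqrt\gamma\lambda)<1$. With this critic, define

$$Q^\pi_\lambda(s,a)=\mathbb E[G_0\mid s_0=s,a_0=a],\qquad A^\pi_\lambda(s,a)=Q^\pi_\lambda(s,a)-\sum_{a'}\pi(a'\mid s)Q^\pi_\lambda(s,a').$$

Up to a state-dependent baseline, $A_\lambda^\pi$ is the mean of the GAE estimator. Also $A^\pi_1=A^\pi$. The approximation error is $\zeta_\pi=\|V^\pi-\Pi V^\pi\|\le H$.

**Actor.** The policy class $\mathcal P$ is the convex hull of a finite set $\mathcal P_0$ of policies with $\pi(a\mid s)\ge\eta/|\mathcal A|$, where $\eta>0$ is the exploration rate. Define

$$\mathrm{Gain}_\lambda(\pi,\pi')=\mathbb E_{s\sim d_\pi,\,a\sim\pi'}\big[A_\lambda^\pi(s,a)\big],\qquad \mathrm{Gap}_\lambda(\pi)=\max_{\pi'\in\mathcal P}\mathrm{Gain}_\lambda(\pi,\pi')\ge0 .$$

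The gain is the surrogate objective that the actor maximizes. An *equilibrium* is a policy with zero gap. One exists by Kakutani's theorem, since the gain is continuous in $\pi$ and linear in $\pi'$.

**State abstraction.** An important special case is given by a map $\phi:\mathcal S\to\mathcal X$. Here $\mathcal V$ consists of all functions of $\phi(s)$, and $\mathcal P$ of all policies that depend only on $\phi(s)$ and satisfy the exploration constraint. Then $q_\pi(x,a)=\mathbb E_{d_\pi}[Q^\pi_\lambda(s,a)\mid\phi(s)=x]$ is the action value that SARSA($\lambda$) assigns to $\pi$. The gap is zero exactly when $\pi$ is $\eta$-greedy for $q_\pi$, with ties split arbitrarily. So the equilibria are the fixed points of SARSA($\lambda$).

**Objective.** Let $\zeta\in(0,H]$, and suppose that $\zeta_\pi\le\zeta$ for all $\pi\in\mathcal P$. We seek the smallest gap that can be guaranteed with a number of samples polynomial in $H$, $|\mathcal A|$, $\log|\mathcal P_0|$ and the inverse accuracy. We show that it has the order of

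$$\epsilon^\star:=\min\{\beta\zeta,\ 2\sqrt H\},\qquad\text{where}\quad \beta:=(1-\lambda)\sqrt{\frac{\gamma}{1-\gamma\lambda^2}} . \tag{3}$$

## 3 Our Approach

Section 3.1 gives an overview. Section 3.2 proves the upper bound, and Sections 3.3 and 3.4 prove the matching lower bound. The lemmas are in Appendix A.

### 3.1 High-level Ideas

Bootstrapping amplifies only the component of the critic's error that lies inside $\mathcal V$. The TD residual is orthogonal to $\mathcal V$, and this makes the amplified component drop out of our bound on the advantage. The actor therefore follows the true gradient up to an error of order $\epsilon^\star$.

For the lower bound, we design transition dynamics for which an error of this size encodes an arbitrary game with $\Theta(H)$ players. There are two steps.

(i) Each player is an abstract state. The environment takes two of its actions and responds to their *difference*. This difference has mean zero under every policy, so the critic does not depend on the policy. The two actions' contributions to the gain cancel at $\lambda=1$, and leave the player's incentive when $\lambda<1$.

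(ii) The response is a unit step on a cycle of $\Theta(\sqrt H)$ levels, around which the value varies by $\Theta(H)$. One step is thus worth $\Theta(\sqrt H)$. The steps are independent fair signs, so the critic's approximation error stays small.

### 3.2 Reaching the Floor

**Theorem 1.** *For every policy $\pi$, linear space $\mathcal V$ and $\lambda\in[0,1]$,*

$$\|A^\pi_\lambda-A^\pi\|\le\min\{\beta\zeta_\pi,\ 2\sqrt H\}.$$

Note that $\beta\le\sqrt{(1-\lambda)/(1+\lambda)}$ for every discount factor. Section 5 shows that $\beta$ cannot be decreased.

*Proof.* Let $v$ be the critic and $W(s)=\mathbb E[G_0\mid s_0=s]$. Define

$$e=v-V^\pi,\qquad h=(I-\rho P)^{-1}e,\qquad g=h-\gamma Ph .$$

If $v$ were replaced by $V^\pi$, the conditional mean of $G_0$ given $(s_0,a_0)$ would be $Q^\pi$, by telescoping. Hence

$$Q^\pi_\lambda-Q^\pi=\gamma(1-\lambda)Th,\qquad A^\pi_\lambda-A^\pi=\gamma(1-\lambda)(Th-Ph). \tag{4}$$

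It follows that $v-W=e-\gamma(1-\lambda)Ph=g$, so (2) says that $\Pi g=0$. Let $h_\perp=(I-\Pi)h$. Applying $I-\Pi$ to $e=\lambda g+(1-\lambda)h$ gives

$$\|\lambda g+(1-\lambda)h_\perp\|=\zeta_\pi. \tag{5}$$

Now consider

$$\begin{aligned}
\gamma^2\|Th-Ph\|^2&\overset{(i)}=\gamma^2\|Th\|^2-\|h-g\|^2\\
&\overset{(ii)}\le 2\langle h,g\rangle-\|g\|^2-(1-\gamma)\|h\|^2\\
&\overset{(iii)}\le 2\langle h_\perp,g\rangle-\|g\|^2-(1-\gamma)\|h_\perp\|^2\\
&\overset{(iv)}=\frac{\gamma\|\lambda g+(1-\lambda)h_\perp\|^2-\|g-(1-\gamma\lambda)h_\perp\|^2}{1-\gamma\lambda^2}
\ \overset{(v)}\le\ \frac{\gamma\,\zeta_\pi^2}{1-\gamma\lambda^2}.
\end{aligned}$$

Here (i) holds because $Ph$ is the conditional mean of $Th$ given the state, (ii) uses (1), and (iii) uses $\Pi g=0$ and $\|h_\perp\|\le\|h\|$. Step (iv) follows by expanding both squares, and (v) uses (5). Together with (4), this proves the first bound.

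For the second bound, let $U=(1-\lambda)v+\lambda W$. Then $Q_\lambda^\pi=R+\gamma TU$, and $\|U\|\le\|W\|$ because $v=\Pi W$. By convexity, $(Q^\pi_\lambda)^2\le HR^2+\gamma(TU)^2$. So (1) gives

$$\|A_\lambda^\pi\|^2=\|Q^\pi_\lambda\|^2-\|W\|^2\le H.$$

The same holds at $\lambda=1$, and the triangle inequality finishes the proof. ∎

By Cauchy–Schwarz, Theorem 1 implies for $\pi,\pi'\in\mathcal P$ that

$$|\mathrm{Gain}_\lambda(\pi,\pi')-\mathrm{Gain}_1(\pi,\pi')|\le\Big\|\frac{\pi'}{\pi}-1\Big\|\,\epsilon^\star\le D\epsilon^\star,\qquad D:=\sqrt{|\mathcal A|/\eta}. \tag{6}$$

Fix $\epsilon\in(0,1)$, and set $\alpha=\epsilon/(16H^2)$ and $N=\lceil128H^2/\epsilon^2\rceil$. Starting from any $\pi_1\in\mathcal P$, let

$$\pi_{i+1}=(1-\alpha)\pi_i+\alpha\pi_i'.$$

In the *actor-critic version*, $\pi'_i\in\mathcal P$ maximizes $\mathrm{Gain}_\lambda(\pi_i,\cdot)$ to within $\epsilon/4$. In the *Monte Carlo version*, it maximizes $\mathrm{Gain}_1(\pi_i,\cdot)$ to within $\epsilon/4$.

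**Theorem 2.** *Both versions satisfy*

$$\frac1N\sum_{i=1}^N\mathrm{Gap}_\lambda(\pi_i)\le D\epsilon^\star+\epsilon .$$

*Moreover, $\widetilde O(|\mathcal A|^2H^5\epsilon^{-4}\log(|\mathcal P_0|/\delta))$ transitions, collected by rollouts from $\mu_0$, suffice to find a single policy with $\mathrm{Gap}_\lambda\le D\epsilon^\star+\epsilon$ with probability $1-\delta$.*

*Proof.* In either version, one application of (6) gives

$$\mathrm{Gain}_1(\pi_i,\pi_i')\ge\mathrm{Gap}_\lambda(\pi_i)-D\epsilon^\star-\epsilon/4.$$

Sum the inequality of Lemma 1(a) over $i$ and use $|J|\le1$. This yields

$$\frac1N\sum_i\mathrm{Gap}_\lambda(\pi_i)\le D\epsilon^\star+\frac\epsilon4+\frac2{\alpha N}+4\alpha H^2\le D\epsilon^\star+\frac{3\epsilon}4. \tag{7}$$

For the second claim, use Lemma 1(b) in each iteration to estimate $\mathrm{Gain}_1(\pi_i,\cdot)$ on $\mathcal P_0$ to within $\epsilon/8$, with failure probability $\delta/N$. The empirical maximizers implement the Monte Carlo version. At $\lambda=1$ we have $\epsilon^\star=0$, so by (7) some iterate has $\mathrm{Gap}_1\le3\epsilon/4$. The iterate with the smallest estimated $\mathrm{Gap}_1$ then has $\mathrm{Gap}_1\le\epsilon$, and (6) bounds its $\mathrm{Gap}_\lambda$. ∎

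### 3.3 Construction of $M_u$

Consider a game with payoffs $u_j:\{0,1\}^n\to[0,1]$ for $j\in[n]$. Put $\Delta_j(w)=u_j(1,w_{-j})-u_j(0,w_{-j})$, and extend it multilinearly to mixed profiles $z\in[0,1]^n$. The average regret of $z$ is

$$\mathrm{Reg}(z)=\frac1n\sum_j\max\{(1-z_j)\Delta_j(z),\ -z_j\Delta_j(z)\}.$$

Let $\epsilon_0$ be the absolute constant of Lemma 2, and fix an odd integer $k$ with $e^{-k/8}\le\epsilon_0/4$. Assume $H\ge4$, and set

$$B=\lceil L/4\rceil,\qquad n=B\Big\lceil \frac H{4B}\Big\rceil,\qquad m=6\lceil3\sqrt H\rceil .$$

Let $\theta$ be one $m$-th of a full turn, in radians. These choices satisfy

$$\frac L4\le B\le L,\qquad 2B-2\le \frac L2,\qquad \frac H4\le n\le H,\qquad\frac1{4\sqrt H}\le\theta\le\frac1{2\sqrt H}. \tag{8}$$

The MDP $M_u$ has actions $\{0,1\}$. It starts by drawing a *level* $\ell$ uniformly from $\mathbb Z_m$. Each time $t\ge0$ carries a fixed label $\psi(t)\in[n]\cup\{\star\}$, according to the following schedule.

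1. **Polling.** The labels $1,\dots,n$ are run through $k$ times. Let $w_j$ be the majority of the $k$ actions taken at label $j$.
2. **Reference.** The labels $1,\dots,n$ are run through once more. Label $j$ occurs at time $t_j^-$, and the action taken is $a_j^-$.
3. **Signalling.** Split $[n]$ into consecutive blocks of size $B$. For each block $I$ in turn, the labels $j\in I$ occur in order, followed by $B$ *display steps* with label $\star$. Label $j$ occurs at time $t_j^+$. After its action $a_j^+$, the environment draws a sign $\sigma_j\in\{-1,1\}$ with mean
$$\tfrac12(a_j^+-a_j^-)\,\Delta_j(w).$$
4. **End.** From time $(k+3)n$ on, the state is absorbing and the label is $\star$.

The state records $\ell$, the time, and all actions and signs up to absorption. The *offset* $O_t$ equals $\sum_{j\in I}\sigma_j$ during the display steps of block $I$, and is zero at all other times. With $y_t=\ell+O_t \bmod m$, the abstraction and the reward are

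$$\phi(s_t)=(\psi(t),y_t),\qquad R(s_t,\cdot)=\sin(\theta y_t).$$

There are $(n+1)m=O(H^{3/2})$ abstract states. Only the transition probabilities depend on the game, and any distribution $T(\cdot\mid s,a)$ can be computed from at most two payoff queries.

For $\pi\in\mathcal P$, write $p_j^\ell=\pi(1\mid(j,\ell))\in[\eta/2,1-\eta/2]$. Let $\mathrm{maj}(p)$ be the probability that the majority of $k$ independent Bernoulli($p$) bits is one. Each level defines a mixed profile $z^\ell$ by $z_j^\ell=\mathrm{maj}(p_j^\ell)$.

### 3.4 Hardness below the Floor

**Theorem 3.** *There are absolute constants $c,H_0>0$ such that the following holds for all $H\ge H_0$, $\lambda\in[0,1)$, $\zeta\in(0,H]$ and $\eta\in(0,1/2]$. There is a family of two-action MDPs with common $\mathcal S,R,\mu_0$ and a common abstraction with $O(H^{3/2})$ states, such that:*

1. *On every member, $\zeta_\pi\le\zeta$ for all $\pi\in\mathcal P$.*
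2. *Suppose a randomized algorithm makes at most $2^{cH}$ queries, each revealing an entire distribution $T(\cdot\mid s,a)$, and outputs at most $2^{cH}$ policies in $\mathcal P$. Then on some member, with probability greater than $1/2$, all of these policies have $\mathrm{Gap}_\lambda>c\,\epsilon^\star$.*

Since a list is allowed, the bound covers every iterate of any sample-based method within this budget.

*Proof.* **Step 1: a small gap solves the game.** Let $\omega=\min\{1,(1-\lambda)H\}$. By Lemma 5, in $M_u$,

$$\mathrm{Gain}_\lambda(\pi,\pi')=\frac1{Hm}\sum_{\ell,j}\kappa_j\cos(\theta\ell)\,(p_j'^{\,\ell}-p_j^\ell)\,\Delta_j(z^\ell),\qquad\kappa_j\ge c_1\omega\sqrt H, \tag{9}$$

where $c_1>0$ is absolute and $p'$ describes $\pi'$. The maximum over $\pi'$ can be taken term by term, and each maximized term is nonnegative. Put

$$\Gamma_j^\ell=\max_{p'\in[\eta/2,\,1-\eta/2]}(p'-p_j^\ell)\Delta_j(z^\ell).$$

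At least $m/3$ levels have $\cos(\theta\ell)\ge1/2$, and $n\ge H/4$. Therefore

$$\mathrm{Gap}_\lambda(\pi)\ge\frac{c_1\omega\sqrt H}{24}\ \min_\ell\frac1n\sum_j\Gamma_j^\ell .$$

The function $\mathrm{maj}$ is $k$-Lipschitz, and Hoeffding's inequality gives $1-\mathrm{maj}(1-\eta/2)\le e^{-k/8}$. So if $\Delta_j(z^\ell)\ge0$, the regret of player $j$ satisfies

$$(1-z_j^\ell)\Delta_j(z^\ell)\le e^{-k/8}+k(1-\eta/2-p_j^\ell)\Delta_j(z^\ell)\le\epsilon_0/4+k\Gamma_j^\ell.$$

The other case is symmetric. With $c_2=c_1\epsilon_0/(96k)$, we obtain

$$\mathrm{Gap}_\lambda(\pi)\le c_2\,\omega\sqrt H\quad\Longrightarrow\quad\min_\ell\mathrm{Reg}(z^\ell)\le\epsilon_0/2. \tag{10}$$

**Step 2: matching the approximation error.** Our family consists of the MDPs $M_u$ with rewards multiplied by $R_0=\min\{1,\zeta/\sqrt{HL}\}$. Both $\zeta_\pi$ and the gap scale by $R_0$, so Lemma 4(b) proves the first claim.

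We check that $R_0\,\omega\sqrt H\ge\epsilon^\star/2$. Note that $\beta\le(1-\lambda)\sqrt L$. Also $\gamma(1-\lambda)L=1-L/H\le\omega$, so $\omega\ge(1-\lambda)L/2$.

- If $R_0<1$, then $R_0\,\omega\sqrt H=\zeta\omega/\sqrt L\ge\beta\zeta/2$.
- If $R_0=1$, then $\omega\sqrt H=\min\{\sqrt H,(1-\lambda)H^{3/2}\}\ge\min\{\sqrt H,\beta\zeta\}$, since $L,\zeta\le H$.

Thus, for $c\le c_2/2$, any policy with gap at most $c\epsilon^\star$ in the scaled MDP satisfies the conclusion of (10).

**Step 3: the reduction.** Suppose an algorithm within the budget outputs such a policy with probability at least $1/2$ on every member. Given a game, run it $n+1$ times independently, answering each query with at most two payoff queries. Collect the profiles $z^\ell$ of all output policies. With probability at least $1-2^{-n-1}$, one of these at most $(n+1)m2^{cH}$ profiles has average regret at most $\epsilon_0/2$.

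For each candidate $z$, estimate every $\Delta_j(z)$, and hence $\mathrm{Reg}(z)$, to within $\epsilon_0/4$ by sampling. By Hoeffding's inequality, $\mathrm{poly}(H)$ queries per candidate make the total failure probability at most $2^{-n-1}$. The candidate with the best estimate then has average regret at most $\epsilon_0$.

This uses $2^{cH}\mathrm{poly}(H)$ payoff queries. Since $n\ge H/4$, it contradicts Lemma 2 when $c\le c_0/8$ and $H_0$ is large enough. ∎

## 4 Practical Considerations

**Choosing $\lambda$.** Fix $\eta\le1/2$ and two actions, and let the target gap be $\epsilon\le c\sqrt H$. For $\gamma\ge1/2$ we have $\beta^2=\Theta(\min\{1-\lambda,(1-\lambda)^2H\})$. By Theorems 2 and 3, the sample complexity passes from polynomial to exponential at

$$1-\lambda=\Theta\Big(\max\Big\{\frac{\epsilon^2}{\zeta^2},\ \frac{\epsilon\sqrt{1-\gamma}}{\zeta}\Big\}\Big).$$

With no assumption on the critic, $\zeta=H$, and the threshold is $1-\lambda=\Theta(\epsilon(1-\gamma)^{3/2})$.

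**Trust regions.** We do not claim that the factor $D$ in Theorem 2 is optimal. It disappears if the gap is maximized only over the trust region $\|\pi'/\pi-1\|\le1$. By (6), the Monte Carlo output then has gap at most $\epsilon^\star+\epsilon$, for any $|\mathcal A|$ and $\eta$. Conversely, in Theorem 3 with $\eta=1/2$, the midpoint of $\pi$ and any $\pi'$ lies in the trust region, so the restricted gap is at least half the full gap. For this criterion, the worst case over policy classes is $\Theta(\epsilon^\star)$ with absolute constants.

**Parameterized actors.** Theorem 1 does not involve the policy class. For a differentiable policy with Fisher matrix $F=\mathbb E[\nabla\log\pi\,\nabla\log\pi^\top]$, Cauchy–Schwarz gives, for every direction $x$,

$$\big|x^\top\big(\mathbb E[A^\pi_\lambda\nabla\log\pi]-\nabla J\big)\big|\le\beta\zeta_\pi\sqrt{x^\top Fx}.$$

**Softmax exploration.** Under a state abstraction, let $\pi$ mix the uniform policy, with weight $\eta$, and the softmax of a table $q$ at temperature $\iota$. Then $\mathrm{Gap}_\lambda(\pi)\le\iota\log|\mathcal A|+2\|q-q_\pi\|_\infty$. So for $\iota\le c\epsilon^\star/3$, finding a table with $\|q-q_\pi\|_\infty\le c\epsilon^\star/3$ takes exponentially many samples. Some lower bound on the temperature, like the smoothness conditions in [10, 11, 12], is therefore necessary for a general polynomial guarantee.

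## 5 An Extremal Example

We show that $\beta$ is the best constant in Theorem 1 for all $\gamma\in(0,1)$ and $\lambda<1$.

Take actions $\{-1,1\}$, the uniform policy, and constant critics. The state records the actions up to time $K$, after which the process moves to an absorbing state. Define

$$X_0=0,\qquad X_{t+1}=\lambda X_t+a_t\ \ (t<K),\qquad X_t=0\ \ (t>K).$$

Let the reward be $X_t-\gamma X_{t+1}$. Rescaling it into $[-1,1]$ does not affect the ratio computed below. By telescoping, $V^\pi(s_t)=X_t$ and $A^\pi=0$. By sign symmetry, both $\Pi V^\pi$ and the TD($\lambda$) critic are zero. Equation (4) gives, for $t<K$,

$$A^\pi_\lambda(s_t,a)=-\gamma(1-\lambda)\,a\sum_{i=0}^{K-t-1}(\gamma\lambda^2)^i .$$

As $K\to\infty$,

$$\|A^\pi_\lambda-A^\pi\|\to\frac{\gamma(1-\lambda)}{1-\gamma\lambda^2},\qquad \zeta_\pi^2=(1-\gamma)\sum_{t\le K}\gamma^t\sum_{i<t}\lambda^{2i}\to\frac\gamma{1-\gamma\lambda^2}.$$

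Hence $\|A^\pi_\lambda-A^\pi\|/\zeta_\pi\to\beta$.

## 6 Conclusions

We determined how closely an equilibrium of bootstrapped on-policy learning can be approached with polynomially many samples, with matching dependence on the trace parameter, the discount factor and the approximation error. The lower bound concerns agreement between a policy and its critic, and does not say that a policy with high return is hard to find. The upper bound is for damped policy updates. Whether SARSA with per-step greedy updates attains the same floor remains open.

## References

[1] G. Rummery and M. Niranjan. On-line Q-learning using connectionist systems. Technical report, Cambridge, 1994.

[2] J. Schulman, P. Moritz, S. Levine, M. Jordan, and P. Abbeel. High-dimensional continuous control using generalized advantage estimation. ICLR, 2016.

[3] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

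[4] D. Russo. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.

[5] R. Sutton. Open theoretical questions in reinforcement learning. EuroCOLT, 1999.

[6] D. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. JOTA, 2000.

[7] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. Mathematics of Operations Research, 2006.

[8] G. Gordon. Reinforcement learning with function approximation converges to a region. NIPS, 2000.

[9] S. Zhang, R. Tachet des Combes, and R. Laroche. On the convergence of SARSA with linear function approximation. ICML, 2023.

[10] T. Perkins and D. Precup. A convergent form of approximate policy iteration. NIPS, 2002.

[11] F. Melo, S. Meyn, and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. ICML, 2008.

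[12] S. Zou, T. Xu, and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. NeurIPS, 2019.

[13] V. Konda and J. Tsitsiklis. On actor-critic algorithms. SIAM Journal on Control and Optimization, 2003.

[14] Y. Wu, W. Zhang, P. Xu, and Q. Gu. A finite-time analysis of two time-scale actor-critic methods. NeurIPS, 2020.

[15] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control, 1997.

[16] W. Mou, A. Pananjady, and M. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. Mathematics of Operations Research, 2023.

[17] I. Gözel. Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228.

[18] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.

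[19] R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. ICML, 2021.

[20] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016. arXiv:1606.04550.

## A Auxiliary Lemmas

**Lemma 1** (adapted from [3]).

*(a) If $\pi''=(1-\alpha)\pi+\alpha\pi'$, then $J(\pi'')\ge J(\pi)+\alpha\,\mathrm{Gain}_1(\pi,\pi')-4\alpha^2H^2$.*

*(b) With probability $1-\delta$, the values $\mathrm{Gain}_1(\pi,\pi')$ for all $\pi'\in\mathcal P_0$ can be estimated to within $\epsilon/8$ from $\widetilde O(|\mathcal A|^2H^3\epsilon^{-2}\log(|\mathcal P_0|/\delta))$ transitions.*

*Proof.* (a) The performance difference identity [3] gives

$$J(\pi'')-J(\pi)=\alpha\,\mathbb E_{s\sim d_{\pi''},\,a\sim\pi'}[A^\pi(s,a)].$$

Trajectories of $\pi$ and $\pi''$ can be coupled to differ at time $t$ with probability at most $\alpha t$. Hence $\|d_{\pi''}-d_\pi\|_1\le2\alpha H$. Now use $|A^\pi|\le2H$.

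(b) Draw $t$ with probability $(1-\gamma)\gamma^t$ and run $\pi$ for $t$ steps, reaching $s$. Take a uniform action $a$, continue with $\pi$, and let $Y$ be the discounted return from $(s,a)$. The variable $|\mathcal A|(\pi'(a\mid s)-\pi(a\mid s))Y$ has mean $\mathrm{Gain}_1(\pi,\pi')$ and magnitude at most $|\mathcal A|H$.

Let $t_{\max}=\lceil H\log(32|\mathcal A|H/\epsilon)\rceil$. Replace the variable by zero if $t\ge t_{\max}$, and cut $Y$ after $t_{\max}$ terms. This changes the mean by at most $2|\mathcal A|H\gamma^{t_{\max}}\le\epsilon/16$. Hoeffding's inequality and a union bound finish the proof. ∎

**Lemma 2** (Corollary 1.9 of [20]). *There are absolute constants $\epsilon_0,c_0>0$ such that the following holds for all large $n$. Any randomized algorithm that finds a profile with $\mathrm{Reg}\le\epsilon_0$ in every $n$-player two-action game, with probability at least $1-2^{-n}$, makes at least $2^{c_0n}$ payoff queries in the worst case.*

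The result in [20] is stated for profiles in which all but a $\delta'$ fraction of the players have regret at most $\epsilon'$, for absolute constants $\epsilon',\delta'$. Markov's inequality gives the form above with $\epsilon_0=\epsilon'\delta'$.

The remaining lemmas concern the unscaled MDP $M_u$ and an arbitrary $\pi\in\mathcal P$.

**Lemma 3.** *(a) Given $\ell$ and the polling history, $\sigma$ is uniform on $\{-1,1\}^n$.*

*(b) Given $\ell$ and $a_j^\pm=a$, for one choice of sign, the $\sigma_i$ are independent. Those with $i\ne j$ are uniform, and $\sigma_j$ has mean $\pm\frac12(a-p_j^\ell)\Delta_j(z^\ell)$.*

*Proof.* The offset is zero whenever the label is in $[n]$. So, given $\ell$, all actions at such steps are independent, and those at label $j$ are Bernoulli($p_j^\ell$). In particular, $w$ has the product law $z^\ell$.

Given $\ell$ and the polling history, the triples $(a_i^-,a_i^+,\sigma_i)$ are independent, and $\mathbb E[a_i^+-a_i^-]=0$. This proves (a). Conditioning also on $a_j^\pm=a$ changes only the law of $\sigma_j$ among the signs, and its mean becomes $\pm\frac12(a-p_j^\ell)\Delta_j(w)$. The other signs are uniform for every $w$, so averaging over $w$ preserves independence. This proves (b). ∎

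**Lemma 4.** *(a) The TD($\lambda$) critic is $v(j,y)=f(j)\sin(\theta y)$ for $j\in[n]\cup\{\star\}$, where $f\ge H/2$ depends on neither $\pi$ nor $u$.*

*(b) $\zeta_\pi\le\sqrt{HL}$.*

*Proof.* (a) For a critic of this form,

$$G_t=\sin(\theta y_t)+\sum_{i\ge1}\gamma\rho^{i-1}\big(\lambda+(1-\lambda)f(\psi(t+i))\big)\sin(\theta y_{t+i}). \tag{11}$$

By Lemma 3(a), $\ell$ and $\sigma$ are independent and uniform. Hence $y_t$ is uniform and independent of $\sigma$. The increment $O_{t+i}-O_t$ is a sum of at most $2B$ independent fair signs. It follows that

$$\mathbb E[\sin(\theta y_{t+i})\mid y_t=y]=\tau_{t,i}\sin(\theta y),$$

where $\tau_{t,i}$ is a power of $\cos\theta$ fixed by the schedule. By (8),

$$1\ge\tau_{t,i}\ge\cos^{2B}\theta\ge1-B\theta^2\ge\tau:=1-\frac L{4H}\ge\frac34 .$$

The projection $\Pi$ is conditional expectation given $\phi$. Given the abstract state $(j,y)$, the time has law $\nu_j(t)\propto\gamma^t\mathbf 1\{\psi(t)=j\}$. So (2) holds provided that

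$$f(j)=1+\sum_t\nu_j(t)\sum_{i\ge1}\gamma\rho^{i-1}\tau_{t,i}\big(\lambda+(1-\lambda)f(\psi(t+i))\big).$$

This linear system has nonnegative coefficients and row sums at most $\gamma(1-\lambda)L=1-L/H<1$. It therefore has a nonnegative solution, which gives the critic by uniqueness. Using $1+\rho L=L$, its smallest entry satisfies $f_{\min}\ge\tau\big(L+(1-L/H)f_{\min}\big)$. Hence

$$f_{\min}\ge\frac{\tau L}{1-\tau(1-L/H)}\ge\frac{3L/4}{5L/(4H)}\ge\frac H2 .$$

(b) Compare $V^\pi$ with the function $H\sin(\theta y)$, which lies in $\mathcal V$. For each $t$,

$$V^\pi(s_t)-H\sin(\theta y_t)=\sum_{i\ge0}\gamma^i\,\mathbb E[\sin(\theta y_{t+i})-\sin(\theta y_t)\mid s_t].$$

We have $\mathbb E(O_{t+i}-O_t)^2\le2B$. By the Jensen and Minkowski inequalities, the root mean square of the left side is at most $H\theta\sqrt{2B}\le\sqrt{HL}$. Averaging the squares over $t$ proves the claim. ∎

**Lemma 5.** *Equation (9) holds with $c_1=4^{-k-3}/2560$.*

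*Proof.* We have

$$\mathrm{Gain}_\lambda(\pi,\pi')=\frac1H\sum_t\gamma^t\,\mathbb E\Big[\sum_a\pi'(a\mid s_t)A_\lambda^\pi(s_t,a)\Big].$$

By (11), $G_t$ is a function of $(\ell,\sigma)$. An action at label $\star$ has no effect on the law of these variables. Neither does a polling action, by Lemma 3(a). So only the times $t_j^\pm$ contribute.

At $t=t_j^\pm$, the action is independent of $s_t$ given $\ell$. Hence

$$\mathbb E[A^\pi_\lambda(s_t,a)\mid\ell]=\mathbb E[G_t\mid\ell,a_t=a]-\mathbb E[G_t\mid\ell].$$

Let $\mathcal D_j$ be the set of display times of the block containing $j$. By Lemma 3(b), only the terms of (11) at these times contribute to the difference. For $t'\in\mathcal D_j$, averaging over the other $B-1$ signs of the block turns $\sin(\theta y_{t'})$ into

$$\cos^B\theta\,\sin(\theta\ell)+\sigma_j\cos^{B-1}\theta\,\sin\theta\,\cos(\theta\ell).$$

With $\Lambda=\lambda+(1-\lambda)f(\star)$, we get at $t=t_j^\pm$

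$$\mathbb E[A^\pi_\lambda(s_t,a)\mid\ell]=\pm\tfrac12(a-p_j^\ell)\Delta_j(z^\ell)\cos(\theta\ell)\cdot\cos^{B-1}\theta\,\sin\theta\cdot\Lambda\sum_{t'\in\mathcal D_j}\gamma\rho^{t'-t-1}.$$

Average over $a\sim\pi'(\cdot\mid(j,\ell))$ and over $\ell$, and add the two times with weights $\gamma^{t_j^\pm}$. Since $\gamma^{t_j^-}\rho^{t_j^+-t_j^-}=\gamma^{t_j^+}\lambda^{t_j^+-t_j^-}$, this gives the identity in (9) with

$$\kappa_j=\tfrac12\,\gamma^{t_j^+}\cdot\big(1-\lambda^{t_j^+-t_j^-}\big)\cdot\cos^{B-1}\theta\,\sin\theta\cdot\Lambda\cdot\sum_{t'\in\mathcal D_j}\gamma\rho^{t'-t_j^+-1}.$$

We bound the factors using (8).

- Since $t_j^+\le(k+3)H$ and $\gamma^H\ge1/4$, we have $\gamma^{t_j^+}\ge4^{-k-3}$.
- Since $t_j^+-t_j^-\ge n\ge H/4$, we have $1-\lambda^{t_j^+-t_j^-}\ge1-e^{-(1-\lambda)H/4}\ge\omega/5$.
- Since $B\theta^2\le1/4$ and $\theta\le1/4$, we have $\cos^{B-1}\theta\,\sin\theta\ge\theta/2\ge1/(8\sqrt H)$.
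- By Lemma 4(a), $\Lambda\ge(\lambda+(1-\lambda)H)/2=H/(2L)$.
- Each exponent in the last sum lies in $[0,2B-2]\subseteq[0,L/2]$. By Bernoulli's inequality, each power of $\rho=1-1/L$ is at least $1/2$. The sum is thus at least $\gamma B/2\ge L/16$.

Multiplying these bounds gives $\kappa_j\ge c_1\omega\sqrt H$. ∎
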